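\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{On a Short Convergence Proof of SGD for Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasar-convexity is a relaxation of convexity under which gradient methods still reach the global minimum value. Jin (2020) proved that on an $L$-smooth, $\gamma$-quasar-convex function, $T$ steps of stochastic gradient descent have average expected error at most $4\big(R\sigma/(\gamma\sqrt T)+LR^2/(\gamma T)\big)$, where $R$ is the initial distance to the minimizer and $\sigma^2$ bounds the variance. The familiar short analysis, which tracks only the distance to the minimizer, loses a factor $1/\gamma$ in the second term. We prove the full theorem in a few lines by applying the descent lemma to a potential function instead of the objective. The proof is self-contained, keeps the step size independent of $\gamma$, and gives smaller constants.
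\end{abstract}

\section{Introduction}

The problem studied here is the minimization of a smooth function $f:\mathbb{R}^n\to\mathbb{R}$ from noisy evaluations of its gradient.

The basic method for this problem is stochastic gradient descent (SGD). For convex $f$ it finds approximate minima, whereas for general smooth $f$ the guarantees concern only approximate stationary points \citep{ghadimi}. \textit{Quasar-convex} functions lie between these two cases. They arise in the learning of linear dynamical systems \citep{hardt}, and accelerated methods have been developed for them with both exact and noisy gradients \citep{guminov,hinder,fu}.

For plain SGD, the main theorem of \citet[Theorem 3.3]{jin} states that a suitable fixed step size, which does not depend on $\gamma$, ensures
\begin{equation}\label{target}
\frac1T\sum_{t=1}^T\E\left[f(x_t)-f(x^*)\right]\le 4\left(\frac{R\sigma}{\gamma\sqrt T}+\frac{LR^2}{\gamma T}\right).
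\end{equation}
Jin's proof splits an inner product into two parts with weights depending on $\gamma$. One part is handled by a three-point identity and Young's inequality with a free parameter, and the other by a separate descent estimate. The resulting recursion is summed, and two ranges of $T$ are treated separately. A shorter argument is available \citep{hardt,orvieto,gower}, but it needs a step size below $\gamma/L$ and has $\gamma^2$ in the last denominator, so it does not give \eqref{target}.

We obtain \eqref{target} from one observation: for a step size $\alpha\le 1/L$, the function
\begin{equation}\label{potential}
F(x)=f(x)-f(x^*)+\frac{1}{2\alpha}\|x-x^*\|^2
\end{equation}
is itself $(2/\alpha)$-smooth. When the descent lemma for $F$ is applied to a step of SGD on $f$, the squared gradients cancel in expectation. The inner product that remains is the one in the definition of quasar-convexity.

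Potentials that combine function value and distance are classical \citep{bansal}. The closest earlier argument is the analysis of exact gradient descent by \citet{guminov}, in which \eqref{potential} is implicit with $\alpha=1/L$. Our contribution is to use the smoothness of this potential directly, and to show that this yields the whole stochastic theorem. The table compares the resulting error bounds.

\begin{center}
\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llcc}
\toprule
Analysis & Setting & Step size & Error\\
\midrule
\citet{guminov} & Deterministic & $1/L$ & $\frac{LR^2}{\gamma(T+1)}$\\
Distance only (Appendix \ref{discussion}) & Stochastic & $<\gamma/L$ & $\mathcal{O}\big(\frac{R\sigma}{\gamma\sqrt T}+\frac{LR^2}{\gamma^2T}\big)$\\
\citet{jin} & Stochastic & $\le 1/(2L)$ & $\frac{4R\sigma}{\gamma\sqrt T}+\frac{4LR^2}{\gamma T}$\\
Theorem \ref{main} & Stochastic & $\le 1/L$ & $\frac{2R\sigma}{\gamma\sqrt T}+\frac{LR^2}{\gamma T}$\\
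\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}

The assumptions are those of \citet{jin}.

\begin{definition}
A differentiable function $h:\mathbb{R}^n\to\mathbb{R}$ is $L$-smooth, where $L>0$, if $\|\nabla h(x)-\nabla h(y)\|\le L\|x-y\|$ for all $x,y$.
\end{definition}

Integrating the gradient along the segment from $x$ to $y$ gives the \textit{descent lemma}
\[
h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\frac L2\|y-x\|^2 .
\]

\begin{definition}
Let $x^*$ be a global minimizer of a differentiable function $f$, and let $0<\gamma\le1$. We call $f$ $\gamma$-quasar-convex if
\begin{equation}\label{qc}
\langle\nabla f(x),x-x^*\rangle\ge\gamma\left(f(x)-f(x^*)\right)\qquad\text{for all }x.
\end{equation}
We call it $(\gamma,\mu)$-strongly-quasar-convex if \eqref{qc} still holds after $\frac{\gamma\mu}{2}\|x-x^*\|^2$ is added to its right side.
\end{definition}

\textbf{Stochastic Oracle.} A query at $x_t$ returns a random vector $g_t$ with $\E_t\,g_t=\nabla f(x_t)$ and $\E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$, where $\E_t$ conditions on everything before the query. In particular,
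\begin{equation}\label{moment}
\E_t\|g_t\|^2\le\|\nabla f(x_t)\|^2+\sigma^2 .
\end{equation}
The deterministic setting is the case $\sigma=0$.

\subsection{Notations}

The initial point $x_0$ is fixed, and $R>0$ satisfies $\|x_0-x^*\|\le R$. (For $R=0$, the step size $0$ gives \eqref{target} trivially.) We write $\Delta_t=\E[f(x_t)-f(x^*)]$ and read $R/0$ as $+\infty$. The symbol $\mathcal{O}$ suppresses absolute constants, and $\widetilde{\mathcal{O}}$ also suppresses logarithms.

\section{Convergence for Smooth Quasar-Convex Functions}

\subsection{Deterministic Setting}

The following known result motivates our proof but is not used in it.

\begin{theorem}[{\citealp[Theorem 1]{guminov}}]
If $f$ is $L$-smooth and $\gamma$-quasar-convex, then gradient descent with step size $1/L$ satisfies $f(x_T)-f(x^*)\le\frac{LR^2}{\gamma(T+1)}$.
\end{theorem}

Guminov and Gasnikov expand the squared distance to $x^*$, and bound the squared gradient in that expansion by the decrease of $f$. After summing, they bound the initial gap by smoothness. Below, the single inequality \eqref{descent} does the work of all three steps, with or without noise.

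\subsection{Stochastic Setting}

SGD with step size $\alpha$ computes
\[
x_{t+1}=x_t-\alpha g_t,\qquad t=0,\dots,T-1,
\]
and returns one of $x_1,\dots,x_T$, chosen uniformly at random.

\begin{theorem}\label{main}
Let $f$ be $L$-smooth and $\gamma$-quasar-convex. For every $T\ge1$ and $0<\alpha\le1/L$, SGD satisfies
\begin{equation}\label{general}
\frac1T\sum_{t=1}^T\Delta_t\le\frac1\gamma\left(\frac{R^2}{\alpha T}+\alpha\sigma^2\right).
\end{equation}
In particular, for $\alpha=\min\big\{\frac1L,\frac{R}{\sigma\sqrt T}\big\}$,
\begin{equation}\label{tuned}
\frac1T\sum_{t=1}^T\Delta_t\le\frac{2R\sigma}{\gamma\sqrt T}+\frac{LR^2}{\gamma T}.
\end{equation}
\end{theorem}

\begin{proof}
The function $F$ in \eqref{potential} has gradient $\nabla F(x)=\nabla f(x)+(x-x^*)/\alpha$, which is Lipschitz with constant $L+1/\alpha\le2/\alpha$. The descent lemma for $F$ therefore reads
\begin{equation}\label{descent}
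F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac1\alpha\|y-x\|^2 .
\end{equation}
Both $F$ and $\nabla F$ vanish at $x^*$, so \eqref{descent} gives $F(x_0)\le R^2/\alpha$. With $x=x_t$ and $y=x_t-\alpha g_t$, it gives, by unbiasedness and \eqref{moment},
\begin{equation}\label{step}
\begin{aligned}
\E_tF(x_{t+1})&\le F(x_t)-\langle\alpha\nabla f(x_t)+x_t-x^*,\nabla f(x_t)\rangle+\alpha\left(\|\nabla f(x_t)\|^2+\sigma^2\right)\\
&=F(x_t)-\langle\nabla f(x_t),x_t-x^*\rangle+\alpha\sigma^2 .
\end{aligned}
\end{equation}
Apply \eqref{qc}, take expectations and sum over $t<T$:
\begin{equation}\label{sum}
\gamma\sum_{t=0}^{T-1}\Delta_t+\E F(x_T)\le F(x_0)+T\alpha\sigma^2\le\frac{R^2}{\alpha}+T\alpha\sigma^2 .
\end{equation}
Since $\E F(x_T)\ge\gamma\Delta_T$ and $\Delta_0\ge0$, this proves \eqref{general}. The stated step size satisfies $1/\alpha\le L+\sigma\sqrt T/R$ and $\alpha\sigma^2\le R\sigma/\sqrt T$, which gives \eqref{tuned}.
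\end{proof}

\begin{remark}
The bound \eqref{tuned} implies \eqref{target} for every $T$, $\gamma$ and $\sigma$. The step size used by \citet{jin} is exactly half of ours, and it is covered as well: for that choice, \eqref{general} is at most $\frac{5R\sigma}{2\gamma\sqrt T}+\frac{2LR^2}{\gamma T}$. Appendix \ref{discussion} compares the proof with other arguments.
\end{remark}

Making each term of \eqref{tuned} at most $\epsilon/2$ recovers the complexity bound of \citet[Corollary 3.5]{jin}.

\begin{corollary}
With the step size of \eqref{tuned}, the output of SGD has expected error at most $\epsilon$ whenever $T\ge\max\big\{\frac{16R^2\sigma^2}{\gamma^2\epsilon^2},\frac{2LR^2}{\gamma\epsilon}\big\}$.
\end{corollary}

\section{Extension to Strongly-Quasar-Convex Functions}

Inequality \eqref{step} uses no property of $f$ other than smoothness, so it also serves in the strongly-quasar-convex case. We combine it with geometric weights on the iterates, as in \citet{stich} and \citet{jin}.

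\begin{theorem}\label{strong}
Let $f$ be $L$-smooth and $(\gamma,\mu)$-strongly-quasar-convex with $\mu>0$. Run SGD with $0<\alpha\le\min\{\frac1L,\frac1{2\mu}\}$ and put $q=1-\gamma\mu\alpha$. Independently draw $\tau\in\{0,\dots,T-1\}$ with $\mathbb{P}(\tau=t)$ proportional to $q^{T-1-t}$. Then
\[
\E\left[f(x_\tau)-f(x^*)\right]\le\frac{2\mu R^2}{e^{\gamma\mu\alpha T}-1}+\frac{2\alpha\sigma^2}{\gamma}.
\]
\end{theorem}

\begin{proof}
In terms of $F$, strong quasar-convexity says that
\[
\langle\nabla f(x),x-x^*\rangle\ge\gamma\mu\alpha F(x)+\gamma(1-\mu\alpha)\left(f(x)-f(x^*)\right).
\]
Hence \eqref{step} gives $\frac\gamma2\Delta_t\le q\,\E F(x_t)-\E F(x_{t+1})+\alpha\sigma^2$. Multiply by $q^{T-1-t}$ and sum over $t<T$. The weights add up to $Z=(1-q^T)/(\gamma\mu\alpha)$. Using $F\ge0$ and $F(x_0)\le R^2/\alpha$, we obtain
\[
\frac{\gamma Z}{2}\,\E\left[f(x_\tau)-f(x^*)\right]\le\frac{q^TR^2}{\alpha}+Z\alpha\sigma^2 .
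\]
Divide by $\gamma Z/2$ and use $q^{-T}\ge e^{\gamma\mu\alpha T}$.
\end{proof}

For $\sigma>0$, let $\ell=\log(1+\gamma^2\mu^2R^2T/\sigma^2)$. The step size $\alpha=\ell/(\gamma\mu T)$ is allowed once $T\ge\frac\ell\gamma\max\{L/\mu,2\}$, and the bound then equals $2(1+\ell)\sigma^2/(\gamma^2\mu T)$. This is the rate $\widetilde{\mathcal{O}}\big(\sigma^2/(\gamma^2\mu T)\big)$ of \citet[Theorem 4.4]{jin}.

\section{Conclusion \& Future directions}

The descent lemma for the potential \eqref{potential} gives the convergence rate of SGD on smooth quasar-convex functions, with linear dependence on $1/\gamma$ in both terms. The same inequality handles the strongly-quasar-convex case. The cancellation in \eqref{step} relies on the step being an unconstrained Euclidean gradient step. It would be interesting to know whether projected or accelerated methods admit an equally short analysis.

\appendix

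\section{Discussion of Theorem \ref{main}}\label{discussion}

\textbf{The distance alone.} The short argument mentioned in the introduction expands $\|x_{t+1}-x^*\|^2$ and uses $\|\nabla f(x)\|^2\le2L(f(x)-f(x^*))$. For our oracle this gives
\[
2\alpha(\gamma-\alpha L)\Delta_t\le\E\|x_t-x^*\|^2-\E\|x_{t+1}-x^*\|^2+\alpha^2\sigma^2,
\]
which bounds $\Delta_t$ only when $\alpha<\gamma/L$. Since $\alpha(\gamma-\alpha L)\le\gamma^2/(4L)$, the resulting bound on the average error is never smaller than $2LR^2/(\gamma^2T)$. This exceeds the right side of \eqref{target} when $\sigma=0$ and $\gamma<1/2$. The squared dependence is also noted by \citet[Section 4.1.1]{gower}, whose analysis allows more general noise.

\textbf{Time-dependent potentials.} \citet[Theorem 5]{taylor}, for convex functions, and \citet[Theorem E.2]{orvieto}, for quasar-convex functions, analyze SGD with a potential in which the weight of $f(x_t)-f(x^*)$ grows with $t$. This controls the last iterate. However, the noise is multiplied by the growing weight, and the resulting rate is $T^{-1/3}$ up to logarithms. The weight in \eqref{potential} is constant, so each step adds only $\alpha\sigma^2$.

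\textbf{The role of the minimizer.} \citet[Appendix B]{jin} is also interested in the case where \eqref{qc} holds for a point $x^*$ that is not assumed to minimize $f$. Theorem \ref{main} remains true in that case.

If $\gamma<1$, minimality is automatic, by the following standard argument. Fix $v\in\mathbb{R}^n$ and let $\varphi(s)=f(x^*+sv)-f(x^*)$. By \eqref{qc} we have $s\varphi'(s)\ge\gamma\varphi(s)$, so $s^{-\gamma}\varphi(s)$ is nondecreasing for $s>0$. It tends to $0$ as $s\downarrow0$, because $\varphi(s)/s\to\varphi'(0)$. Hence $\varphi(1)\ge0$.

If $\gamma=1$, we use the first inequality of \eqref{sum}, which does not rely on minimality. Its expectations are finite, since \eqref{moment} and the Lipschitz gradient give every iterate a finite second moment. Substitute $\E F(x_T)\ge\Delta_T$ and $F(x_0)\le\Delta_0+R^2/(2\alpha)$, and cancel $\Delta_0$. This leaves $\sum_{t=1}^T\Delta_t\le R^2/(2\alpha)+T\alpha\sigma^2$, which implies \eqref{general}.

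\end{document}
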